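# Minimum Delay of Distributed Source Coding with Unknown Time-Varying Statistics: The Heavy-Traffic Order, and the In-Order Constant for Degraded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node describes blocks of measurements, over a constant-rate channel, to a second node that holds correlated measurements. The joint distribution is redrawn independently in each block from a finite set, and the encoder learns only its marginals. Let $1-\eta$ be the channel load and $\epsilon$ the allowed outage probability. Chen, Li and Koksal gave delay bounds of order $\ln(1/\epsilon)/\eta^2$ for two classes of strategies. We optimize over all causal strategies, in the limit of long blocks. If the marginals do not determine the conditional entropy, the minimum mean delay is $\Theta((\eta+\epsilon)^{-2})$ as $\eta+\epsilon\to0$. If, in addition, the side-information channels consistent with given marginals are ordered by degradation, the minimum in-order delay is asymptotic to $V/(2\Delta^2)$. Here $V$ is the average variance of the conditional entropy given the marginals, and $\Delta$ is the spare channel rate plus an explicit multiple of $\epsilon$. For degraded sources with a single two-level uncertainty, we also find the constant when blocks may be delivered in any order.

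**Index Terms:** Slepian–Wolf coding, sequential binning, outage, delay converse, heavy traffic.

## I. Introduction

A sensor that reports to a node with correlated data needs a rate of only $H(X|Y)$, by the theorem of Slepian and Wolf [2]. When the correlation varies and the sensor cannot observe it, the average of this rate still suffices, provided that many blocks are coded together. The saving in rate is then paid for in delay.

Chen, Li and Koksal [1] posed the problem of minimizing this delay subject to an outage probability $\epsilon$ for each block. Let $\mu$ and $\sigma_H^2$ be the mean and variance of the conditional entropy of a block, and let $c=\mu/(1-\eta)$ be the channel rate. Their better upper bound [1, Theorem 2] has leading term
$$\sigma_H^2\ln(1/\epsilon)/(c-\mu)^2. \tag{1}$$
Their lower bounds [1, Theorem 3] have the same order, but concern only their Wait-to-Encode and Wait-to-Decode strategies. This paper removes that restriction.

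**Sample scenario:** Two cameras film one street. Passing objects change how much the views overlap, and the transmitting camera cannot see this change in its own images. The receiver plays the frames in order and tolerates an occasional loss. We ask how far the playback must lag when the link is almost fully loaded.

**Background, Related Work, and Contributions:** Sequential binning for streaming sources is due to Chang, Draper and Sahai [3], and its moderate deviations are studied in [4]. Converses for the error exponent at a fixed delay appear in [5], [6]. These works assume that the statistics do not change from block to block.

For erasure channels, Martinian [7] introduced the information debt, which Su et al. [8] use to analyze random linear streaming codes. Karzand et al. [9] bound the mean in-order delay of a particular code through its busy periods, and their bound grows as the inverse square of the gap to capacity. Joshi, Kochman and Wornell [10] find the best in-order decoding exponent among full-rank codes. We know of no earlier converse that gives the heavy-traffic constant of the mean delay over all codes without feedback.

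Our results are for long blocks and assume that the marginals do not determine the conditional entropy.

**(1)** The minimum delay over all strategies is $\Theta((\eta+\epsilon)^{-2})$ as $\eta+\epsilon\to0$. The factor $\ln(1/\epsilon)$ in (1) is therefore unnecessary. For fixed $\epsilon$ the minimum stays bounded as $\eta\to0$, so the order optimality asserted in [1] does not hold relative to all strategies.

**(2)** For degraded side information, the minimum in-order delay is
$$\frac{V}{2\Delta^2}\big(1+O(\sqrt\Delta)\big),\qquad \Delta=c-\mu+\kappa\epsilon,$$
with $V\le\sigma_H^2$ and $\kappa$ defined in Section III.

**(3)** For degraded sources with a single two-level uncertainty, dropping the ordering requirement multiplies this asymptotic value by the probability of the higher level.

Our strategy builds on sequential binning and information debt. The main new tool is in the converse: a pathwise inequality for random walks (Lemma 2) that relates wasted channel rate to the number of undelivered blocks.

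## II. System Model

Boldface denotes blocks of $n$ symbols, and $\mathbf X^T=(\mathbf X_1,\dots,\mathbf X_T)$. Entropies are in bits. Unless stated otherwise, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the source.

The **source model** is that of [1]. States $S_1,S_2,\dots$ are i.i.d. on a finite set of distinct joint distributions $P_s$ on finite alphabets $\mathcal X\times\mathcal Y$. Each state has positive probability. Given the states, the blocks $(\mathbf X_t,\mathbf Y_t)$ are independent, and block $t$ consists of $n$ i.i.d. pairs with law $P_{S_t}$.

The states are partitioned into groups with equal marginals, and both nodes learn the group $G_t$ of $S_t$. Let $h(s)$ be $H(X|Y)$ under $P_s$. Put $\mu=\mathbb E h(S)$, assumed positive, and $h_{\max}=\max_s h(s)$.

We call the source *degraded* if, within each group, the channels $P_s(y|x)$ can be listed so that each is the previous one followed by a further channel. An example is a uniform bit observed through a binary symmetric channel with varying crossover probability.

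The **system** operates in rounds. In round $t$, the encoder sends a string $C_t$ of $\lfloor nc\rfloor$ bits. This string is an arbitrary function of $(\mathbf X^t,G^t,\Omega)$, where $\Omega$ is shared randomness independent of the source. After round $T$, the decoder knows $(C^T,\mathbf Y^T,G^T,\Omega)$. It releases a final estimate $\hat{\mathbf X}_t$ at a stopping time $R_t\ge t$. A strategy is *in-order* if $R_1\le R_2\le\cdots$.

In the **delay model**, block $t$ has delay $W(t)=R_t-t+2$, which includes one block for observation and one for transmission. Any buffering at the encoder or in front of the channel is part of the map that produces $C_t$. Thus both classes of [1] are in-order strategies in this sense, up to rounding delays to whole blocks.

## III. Problem Statement

For $c=\mu/(1-\eta)$ with $0\le\eta<1$, and for $\epsilon>0$, define
$$D_n=\inf\ \limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E W(t)\quad\text{s.t.}\quad \mathbb P\{\hat{\mathbf X}_t\ne\mathbf X_t\}\le\epsilon\ \text{ for all }t. \tag{2}$$
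The infimum is over all strategies. Let $D_n^{\rm ord}$ be the infimum over in-order strategies. As in [1], blocks are long, so we study $D=\limsup_n D_n$ and $D^{\rm ord}=\limsup_n D_n^{\rm ord}$.

The results involve three parameters of the source:
$$V=\mathbb E\,\mathrm{Var}(h(S)\mid G),\qquad p=\mathbb P\Big\{h(S)>\min_{s\in G}h(s)\Big\},$$
$$\kappa=\max_{g,\ r\ge0}\ \mathbb E[\,h(S)-r\mid G=g,\ h(S)>r\,].$$
The maximum is over conditioning events of positive probability. It is attained with $r$ equal to $0$ or to a value of $h$. Fix a maximizer $(g^*,r^*)$ and put
$$\epsilon_0=\mathbb P\{G=g^*,\ h(S)>r^*\},\qquad \Delta=c-\mu+\kappa\epsilon .$$

**Illustrative scenarios:**

(1) *Discarding.* Dropping a block of group $g$ causes one outage and saves rate $\mathbb E[h(S)\mid G=g]$ on average.

(2) *Thinning.* The encoder can instead replace the block by a bin index of rate $r$, and convey only that index. Given the side information, the index costs $\min(h,r)$, and the block is lost only if $h>r$. The best saving per outage is $\kappa$, which suggests that $\Delta$ is the effective spare rate. Binning plays a related role in secure source coding, where it maximizes the equivocation of a weaker observer [11].

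We repeatedly use *Kingman's bound* [14]: if i.i.d. increments have mean $-d<0$ and variance $v$, the supremum of their partial sums has mean at most $v/(2d)$. The same bound holds at every time for the reflected walk started at zero.

## IV. Proposed Approach

Fix $d\in(0,\Delta)$, a small $\gamma>0$, and integers $L<N$. Time is divided into frames of $N$ blocks, and we number the blocks of a frame $1,\dots,N$. A bin index of rate $r$ is the value of a uniformly random map into $\lceil nr\rceil$ bits. The maps within a frame are independent, and every frame uses the same maps.

---

**Algorithm 1 (Wait-to-Clear).**

**Observation:** The first $\lceil\sqrt n\rceil$ symbols of $\mathbf X_t$ form its *pilot*, and the rest form its *body*. The block is *thinned* if $G_t=g^*$ and the pilot lies in a fixed set whose probability, given $g^*$, tends to $(1-\gamma)\epsilon/\epsilon_0$.

The *payload* of a thinned block is a bin index of its body, of rate $r^*+2\gamma$, and its *load* is $\hat h_t=\min(h(S_t),r^*)$. For any other block, the payload is the body and $\hat h_t=h(S_t)$.

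Let $m_t$ and $b_t$ be the mean and the smallest possible value of $\hat h_t$, given $G_t$ and the thinning indicator. The encoder knows both.

**Encoding:** Packet $t$ contains:

- the pilot;
- an *individual index* of payload $t$, of rate $b_t+3\gamma$;
- a *running index* of payloads $1,\dots,t$, of rate $m_t-b_t+d+\gamma$.

Packet $N$ also contains an uncoded copy of the last $L$ blocks of the frame. Packets are sent first-in-first-out, with padding when the queue is empty.

**Decoding:** The decoder estimates $S_t$ from the pilot and $\mathbf Y_t$. From these estimates it computes the debt
$$Q_0=0,\qquad Q_t=(Q_{t-1}+\hat h_t-m_t-d)^+ .$$
Let $\tau_t$ be the first $T\ge t$ with $Q_T=0$ or $T=N$. The *in-order version* releases block $t$ when packet $\tau_t$ has arrived. The *eager version* does the same, except that a block with $\hat h_t=b_t$ is released as soon as its own packet has arrived. The estimates are formed by the list search described in the Appendix.

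---

For $\epsilon\le\epsilon_0$ the required set of pilots exists. Indeed, the $X$-marginal of $g^*$ is nondegenerate, so the largest probability of a single pilot tends to zero. Packet lengths are determined by the group and the pilot, so the decoder can parse the stream.

In the analysis, $Q_t$ and $\tau_t$ are computed from the true states. Thinning is independent of $S_t$ given $G_t$, and truncation does not increase variance. The increments $\hat h_t-m_t-d$ are therefore i.i.d., with mean $-d$, variance at most $V$, and values in $[-h_{\max}-d,\ h_{\max}-d]$. Wald's identity and Kingman's bound give
$$\mathbb E[\tau_t-t\mid\text{blocks and states up to }t]\le\frac{Q_{t-1}+2h_{\max}}d,\qquad \mathbb E[\tau_t-t]\le K:=\frac V{2d^2}+\frac{2h_{\max}}d. \tag{3}$$

**Theorem 1.** *Let $0<\epsilon\le\epsilon_0$ and $N>L\ge2K/(\gamma\epsilon)$. For all large $n$, the maps can be fixed so that both versions of Algorithm 1 meet the outage constraint in (2).*

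The proof is in the Appendix. The resulting strategy is deterministic.

## V. Performance Bounds

### A. Delay Upper Bounds

**Theorem 2.** *For every source, $0\le\eta<1$, $0<\epsilon\le\epsilon_0$ and $0<d<\Delta$,*
$$D^{\rm ord}\le K+K',\qquad D\le pK+K',$$
*where $K$ is given in (3) and*
$$K'=3+\frac1c\left(\frac{h_{\max}^2}{8(\Delta-d)}+2h_{\max}\sqrt K\right).$$

*Proof.* Let $\tau$ be the packet whose arrival releases block $t$. In the in-order version, $\mathbb E[\tau-t]\le K$. The event $\{\hat h_t>b_t\}$ has probability at most $p$ and is independent of $Q_{t-1}$. Hence (3) gives $\mathbb E[\tau-t]\le pK$ in the eager version. It remains to bound the time that packet $\tau$ spends in the channel queue.

For large $n$, packet $T$ has at most $n(m_T+d+5\gamma)$ bits apart from the uncoded copy, and the channel serves at least $n(c-\gamma)$ bits per round. The backlog after round $T$ is therefore at most $n(A_T+A'_T)$. Here
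$$A_T=(A_{T-1}+m_T+d+7\gamma-c)^+,$$
and $A'_T$ is the backlog of the copies alone when served at rate $\gamma$. Both recursions run across frames. Thus
$$W(t)\le\tau-t+3+\frac{A_\tau+A'_\tau}{c-\gamma}. \tag{4}$$

As $n\to\infty$, we have $\mathbb Em_T\to\mu-(1-\gamma)\kappa\epsilon$. So the mean increment of $A$ tends to $-(\Delta-d)+O(\gamma)$, and its variance is at most $h_{\max}^2/4$. For small $\gamma$ the mean is negative, and
$$A_\tau\le A_t+2\max_{t\le i\le\tau}\Big|\sum_{k=t+1}^i(m_k-\mathbb Em_k)\Big| .$$
Apply Kingman's bound to $A_t$, and Doob's $L^2$ inequality to the martingale stopped at $\tau$. For large $n$ this gives
$$\mathbb EA_\tau\le\frac{h_{\max}^2}{8(\Delta-d-O(\gamma))}+2h_{\max}\sqrt K .$$

Put $F=L\lceil\log_2|\mathcal X|\rceil$. For large $N$ we have $A'\le F$, and $A'$ vanishes except in the last round of a frame and the following $F/\gamma$ rounds. By (3) and Markov's inequality, the expected number of blocks per frame with $A'_\tau>0$ is at most
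$$F/\gamma+1+\sum_{j=1}^{N-1}K/j .$$
Hence the frame average of $\mathbb EA'_\tau$ tends to zero as $N\to\infty$.

Finally, the probability that a frame contains a wrong state estimate tends to zero as $n\to\infty$. Such an error can only move a release to the arrival of another packet of the same frame. That changes the delay by an amount bounded independently of $n$.

Average (4) over $t$. Then let $n\to\infty$, $N\to\infty$ and $\gamma\to0$, in this order. ∎

### B. Delay Lower Bounds

For states $s,s'$ in the same group, let
$$\Gamma(s,s')=\min I(X;Y'\mid Y),$$
where the minimum is over couplings with $(X,Y)\sim P_s$ and $(X,Y')\sim P_{s'}$. This is the unique information of Bertschinger et al. [13].

Since $I(X;Y'|Y)=h(s)-H(X|Y,Y')$, we have $\Gamma(s,s')\ge h(s)-h(s')$. Equality holds when the channel of $s$ is a degraded version of that of $s'$.

For a state $s$ in group $g$, define
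$$a(s)=\sum_{s'\in g}\mathbb P\{S=s'\mid G=g\}\,\big(h(s)-h(s')\big)^+\,\Gamma(s,s').$$
Put $\bar a=\mathbb Ea(S)$ and $a_{\max}=\max_s a(s)$. Then $\bar a\ge V$, with equality for degraded sources.

Let $\kappa'=\kappa$ for degraded sources and $\kappa'=h_{\max}$ otherwise, and put $\Delta'=c-\mu+\kappa'\epsilon$.

**Theorem 3.** *Let $V>0$. For all sufficiently small $\Delta'$ and all $n\ge\Delta'^{-3}$,*
$$D_n^{\rm ord}\ge\frac{V^2}{2\bar a\,\Delta'^2}\big(1-O(\sqrt{\Delta'})\big),\qquad D_n\ge\frac{V^2}{2a_{\max}\Delta'^2}\big(1-O(\sqrt{\Delta'})\big).$$

The proof studies the decoder's equivocation as a function of the states. Lemma 1 shows that a state affects this function only to the extent that its block cannot be decoded. The principle is familiar from EXIT functions [12]. Lemma 2 is used to show that a strategy which wastes little rate must let many states affect the function.

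**Lemma 1.** *Fix a group. Let $\mathbf X$ consist of $n$ i.i.d. symbols with the marginal of that group, and let $Z$ be any random variable jointly distributed with $\mathbf X$. For each $s$ in the group, let $\mathbf Y_s$ be the output of the memoryless channel of $s$ on input $\mathbf X$, independent of $Z$ given $\mathbf X$. Put $f(s)=H(\mathbf X|Z,\mathbf Y_s)/n$, and let $\rho(s)$ be the least error probability for estimating $\mathbf X$ from $(Z,\mathbf Y_s)$. Then, for $S$ drawn from the group and uniformly in $Z$,*
$$\mathrm{Cov}(f(S),h(S))\le\mathbb E[a(S)\rho(S)]+O(n^{-1/2}), \tag{5}$$
$$\mathbb Ef(S)\le\kappa'\,\mathbb E\rho(S)+O(n^{-1/2}). \tag{6}$$

*Proof.* Generate $(\mathbf Y,\mathbf Y')$ from $\mathbf X$ memorylessly, using a coupling that attains $\Gamma(s,s')$. Let $J$ indicate an error of the optimal estimate of $\mathbf X$ from $(Z,\mathbf Y)$. Then
$$n\big(f(s)-f(s')\big)\le I(\mathbf X;\mathbf Y'|Z,\mathbf Y)\le1+I(\mathbf X;\mathbf Y'|Z,\mathbf Y,J).$$

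The event $J=0$ contributes nothing to the last term, because on it $\mathbf X$ is a function of $(Z,\mathbf Y)$. Since $J$ is a function of $(\mathbf X,\mathbf Y,Z)$, conditioning on $J=1$ does not change the law of $\mathbf Y'$ given these three variables. Bounding $H(\mathbf Y'|Z,\mathbf Y,J=1)$ by a cross-entropy therefore gives
$$I(\mathbf X;\mathbf Y'|Z,\mathbf Y,J)\le\mathbb E[J\,\imath],\qquad \imath=\sum_{i=1}^n\log_2\frac{P(Y'_i|X_i,Y_i)}{P(Y'_i|Y_i)} .$$
The sum $\imath$ has mean $n\Gamma(s,s')$ and variance $O(n)$. Hence
$$f(s)-f(s')\le\Gamma(s,s')\rho(s)+O(n^{-1/2}). \tag{7}$$
The same argument with $\mathbf Y'=\mathbf X$ gives
$$f(s)\le h(s)\rho(s)+O(n^{-1/2}). \tag{8}$$

For an independent copy $S'$ of $S$, the covariance in (5) equals $\mathbb E[(h(S)-h(S'))^+(f(S)-f(S'))]$. So (7) implies (5). Also, (8) implies (6) with $\kappa'=h_{\max}$.

For a degraded source, number the states of the group $1,2,\dots$ from best to worst. Then $h_i$ and $\rho_i$ are nondecreasing in $i$. Put $h_0=\rho_0=0$. By (7) and (8), up to $O(n^{-1/2})$,
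$$f(i)\le\sum_{k\le i}(h_k-h_{k-1})\rho_k=\sum_{j\le i}(\rho_j-\rho_{j-1})(h_i-h_{j-1}).$$
The definition of $\kappa$ gives
$$\mathbb E[(h(S)-h_{j-1})\mathbf 1\{S\ge j\}]=\mathbb E(h(S)-h_{j-1})^+\le\kappa\,\mathbb P\{S\ge j\}.$$
Multiply by $\rho_j-\rho_{j-1}\ge0$ and sum over $j$ to obtain (6). ∎

Next we construct weights that depend on the states but not on the strategy. Let
$$\xi_t=h(S_t)-\mathbb E[h(S_t)|G_t].$$
For small $\theta>0$, let $x_t>-1$ solve $x_te^{x_t}=\theta\xi_t$. Then $x_t=\theta\xi_t-\theta^2\xi_t^2+O(\theta^3)$, so
$$\lambda:=-\mathbb Ex_t=\theta^2V(1+O(\theta)),\qquad \mathbb Ex_t^2=\lambda(1+O(\theta)),\qquad B:=\max|x_t|=O(\theta). \tag{9}$$
Set $q_0=0$ and define
$$q_t=(q_{t-1}+x_t)^+,\qquad \ell_{t,T}=\max_{t\le k\le T}\Big(-\sum_{i=t+1}^kx_i\Big),\qquad \beta_{t,T}=e^{-(\ell_{t,T}-q_{t-1})^+}.$$
The weight $\beta_{t,T}$ lies in $(0,1]$. It is a function of $S^T$ that **does not involve $S_t$**.

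**Lemma 2.** *Let $V>0$ and let $\theta$ be sufficiently small.*

*(i) For every state sequence and all $k\le T$,*
$$\theta\sum_{t=1}^k\xi_t\beta_{t,T}\ge-e^{-\ell_{k,T}}.$$

*(ii) $\mathbb E\beta_{t,T}\le3e^{-\lambda(T-t)/3}$.*

*(iii) $\sum_{T\ge k}\mathbb Ee^{-\ell_{k,T}}\le(1+O(\theta))/\lambda$.*

*(iv) $\liminf_N N^{-1}\sum_{1\le t\le T\le N}\mathbb E\beta_{t,T}\ge(3/2-O(\theta))/\lambda$.*

*Proof.* (i) Let $\Phi(q,l)=(q-1)e^{-(l-q)^+}$. Fix $t$ and write
$$q=q_{t-1},\qquad l=\ell_{t,T},\qquad x=x_t,\qquad \alpha=e^{-(l-q-x)^+}.$$
Since $\ell_{t-1,T}=(l-x)^+$, we have $\Phi(q_{t-1},\ell_{t-1,T})=(q-1)\alpha$.

We also have $\Phi(q_t,l)\le(q+x-1)\alpha$. If $q+x\ge0$, this is an equality. Otherwise the left side is $-\alpha e^{-(q+x)}$, and the claim follows from $e^{-y}\ge1-y$.

The ratio $\alpha/\beta_{t,T}$ lies between $1$ and $e^x$. So, for either sign of $x$,
$$\Phi(q_t,\ell_{t,T})-\Phi(q_{t-1},\ell_{t-1,T})\le x\alpha\le xe^x\beta_{t,T}=\theta\xi_t\beta_{t,T}.$$
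Sum over $t\le k$. The result follows because $\Phi(0,\cdot)\le0$ and $\Phi(q,l)\ge-e^{-q-(l-q)^+}\ge-e^{-l}$.

(ii) By (9), $\mathbb Ee^{x_t}\le e^{-\lambda/3}$ and $\mathbb Ee^{3x_t/2}\le1$ for small $\theta$. The variable $q_t$ is distributed as a maximum of partial sums. The supermartingale maximal inequality thus gives $\mathbb P\{q_t>z\}\le e^{-3z/2}$, and hence $\mathbb Ee^{q_t}\le3$. Now use independence and
$$\beta_{t,T}\le\exp(q_{t-1}+x_{t+1}+\dots+x_T).$$

(iii) For $y\ge0$, the number of $T\ge t$ with $\ell_{t,T}\le y$ is the number of steps the walk needs to descend by more than $y$. By Wald's identity, its mean lies in $[y/\lambda,(y+B)/\lambda]$. Since
$$e^{-(l-q)^+}=\int_0^\infty e^{-z}\,\mathbf 1\{l\le q+z\}\,dz,$$
every fixed $q\ge0$ satisfies
$$\frac{q+1}\lambda\le\sum_{T\ge t}\mathbb Ee^{-(\ell_{t,T}-q)^+}\le\frac{q+1+B}\lambda. \tag{10}$$
Take $q=0$.

(iv) The laws of $q_t$ increase to that of a stationary variable $q_\infty$, which has an exponential tail. For an independent increment $x$, let $U=(q_\infty+x)^-\in[0,B]$. Equating first and second moments in the stationary recursion, as in [14], [15], gives
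$$\mathbb EU=\lambda,\qquad 2\lambda\,\mathbb Eq_\infty=\mathbb Ex^2-\mathbb EU^2\ge\mathbb Ex^2-B\lambda .$$
Hence $\mathbb Eq_\infty\ge1/2-O(\theta)$.

The variables $q_{t-1}$ and $\ell_{t,T}$ are independent, so (10) gives $\sum_{T\ge t}\mathbb E\beta_{t,T}\ge(\mathbb Eq_{t-1}+1)/\lambda$. By (ii), the terms with $t\le N<T$ have a sum bounded independently of $N$. Averaging over $t\le N$ proves the claim. ∎

*Proof of Theorem 3.* Fix a strategy that meets the outage constraint and has finite average delay. Let
$$\mathcal U_T=\{t\le T:R_t>T\}$$
be the set of blocks not yet released after round $T$. Then
$$\sum_{T\le N}|\mathcal U_T|\le\sum_{t\le N}W(t). \tag{11}$$
In particular, $\mathbb E|\mathcal U_N|$ is bounded along a subsequence. All limits in $N$ below are taken along this subsequence.

*Step 1: Equivocation and waste.* Define $u_0=0$ and
$$u_T(s^T)=\tfrac1nH(\mathbf X^T\mid C^T,\mathbf Y^T,\Omega,\ S^T=s^T).$$
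Write $u_T=u_T(S^T)$. A new block adds $nh(s_T)$ to the equivocation, and $C_T$ removes at most $nc$. Therefore
$$u_T=\sum_{k\le T}\big(h(S_k)-c+w_k\big), \tag{12}$$
where the *waste* $w_k$ is a nonnegative function of $S^k$.

*Step 2: The effect of one state.* Fix $t\le T$, the group $G_t$, and the states $S_k$ for $k\le T$, $k\ne t$. Put
$$Z=\big(C^T,(\mathbf Y_k)_{k\le T,\,k\ne t},\Omega\big).$$
The law of $(\mathbf X^T,Z)$ is the same for every value of $S_t$ in the group. Moreover, $\mathbf Y_t$ depends on $(\mathbf X^T,Z)$ only through $\mathbf X_t$. By the chain rule,
$$u_T=f(S_t)+\tfrac1nH(\mathbf X^T\mid\mathbf X_t,Z),$$
where $f$ is as in Lemma 1 and the second term does not depend on $S_t$.

Let $\rho_{t,T}$ be the corresponding least error probability, viewed as a function of $S^T$. Comparing with the strategy's own estimate gives
$$\rho_{t,T}\le\mathbb P\{t\in\mathcal U_T\mid S^T\}+\mathbb P\{\hat{\mathbf X}_t\ne\mathbf X_t\mid S^T\}. \tag{13}$$

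*Step 3: The average waste is small.* Subadditivity of entropy, (6) and (13) give
$$\mathbb Eu_N\le\kappa'\big(\mathbb E|\mathcal U_N|+\epsilon N\big)+O(Nn^{-1/2}).$$
By (12) and $n\ge\Delta'^{-3}$,
$$\limsup_N\frac1N\sum_{k\le N}\mathbb Ew_k\le\Delta'+O(\Delta'^{3/2}). \tag{14}$$

*Step 4: Small waste forces a large total influence.* Choose $\theta=\Delta'/V$ and define
$$I_N=\sum_{1\le t\le T\le N}\mathbb E[\beta_{t,T}\,\xi_t\,u_T].$$
Substitute (12). The variable $\xi_t$ is centered and $\beta_{t,T}$ does not involve $S_t$. Hence every summand of $u_T$ that does not involve $S_t$ contributes zero. Since $\mathbb E[\xi_th(S_t)]=V$,
$$I_N=V\sum_{t\le T\le N}\mathbb E\beta_{t,T}+\sum_{k\le T\le N}\mathbb E\Big[w_k\sum_{t\le k}\xi_t\beta_{t,T}\Big].$$

Because $w_k\ge0$, Lemma 2(i) applies inside the last expectation. Furthermore, $w_k$ is independent of $\ell_{k,T}$. Thus
$$I_N\ge V\sum_{t\le T\le N}\mathbb E\beta_{t,T}-\frac1\theta\sum_{k\le N}\mathbb Ew_k\sum_{T\ge k}\mathbb Ee^{-\ell_{k,T}}.$$
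Parts (iii) and (iv) of Lemma 2, together with (14), now give
$$\liminf_N\frac{I_N}N\ge\frac1\lambda\Big(\frac{3V}2-V-O(\sqrt{\Delta'})\Big). \tag{15}$$

*Step 5: Influence requires undelivered blocks.* Condition as in Step 2, which fixes $\beta_{t,T}$. Applying (5) and then (13) gives
$$\mathbb E[\beta_{t,T}\xi_tu_T]\le\mathbb E\big[a(S_t)\mathbf 1\{t\in\mathcal U_T\}\big]+a_{\max}\min(\epsilon,\mathbb E\beta_{t,T})+O(n^{-1/2})\,\mathbb E\beta_{t,T}.$$
Use $\min(\epsilon,y)\le\sqrt{\epsilon y}$ and Lemma 2(ii). The last two terms then sum over $T\ge t$ to
$$O\big((\sqrt\epsilon+n^{-1/2})/\lambda\big)=O(\sqrt{\Delta'}/\lambda).$$
By (9), $\lambda=(\Delta'^2/V)(1+O(\Delta'))$. So (15) yields
$$\liminf_N\frac1N\sum_{T\le N}\mathbb E\sum_{t\in\mathcal U_T}a(S_t)\ge\frac{V^2}{2\Delta'^2}\big(1-O(\sqrt{\Delta'})\big). \tag{16}$$
The bound on $D_n$ follows from (11), (16) and $a\le a_{\max}$.

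For an in-order strategy, $\mathcal U_T$ is a final segment of $\{1,\dots,T\}$. Consequently
$$\sum_{t\in\mathcal U_T}a(S_t)\le(\bar a+\Delta')|\mathcal U_T|+\max_{0\le j\le T}\sum_{t=j+1}^T\big(a(S_t)-\bar a-\Delta'\big).$$
By Kingman's bound, the maximum has mean $O(1/\Delta')$. Combining this with (11) and (16) proves the bound on $D_n^{\rm ord}$. ∎

### C. Optimal Delay Scaling

**Theorem 4.** *Let $V>0$, and let $\eta+\epsilon\to0$ in any manner with $\eta\ge0$ and $\epsilon>0$.*

*(a) Both $D$ and $D^{\rm ord}$ are $\Theta((\eta+\epsilon)^{-2})$.*

*(b) If the source is degraded, then*
$$D^{\rm ord}=\frac V{2(c-\mu+\kappa\epsilon)^2}\big(1+O(\sqrt{\eta+\epsilon})\big).$$

*(c) If the source is degraded, and $h$ takes two values on one group and is constant on each other group, then*
$$D=\frac{pV}{2(c-\mu+\kappa\epsilon)^2}\big(1+O(\sqrt{\eta+\epsilon})\big).$$

*Proof.* Take $d=\Delta(1-\sqrt\Delta)$ in Theorem 2. Then
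$$K=\frac V{2\Delta^2}\big(1+O(\sqrt\Delta)\big),\qquad K'=O(\Delta^{-3/2}).$$
Both $\Delta$ and $\Delta'$ are $\Theta(\eta+\epsilon)$, so Theorem 3 gives (a).

For a degraded source, $\Delta'=\Delta$ and $\bar a=V$, which gives (b).

In case (c), $a(s)$ equals a single positive constant on the states at the higher level and vanishes elsewhere. These states have total probability $p$. Since $\bar a=V$, we get $a_{\max}=V/p$, and the two bounds agree. ∎

The hypothesis $V>0$ is necessary. If $V=0$, Theorem 2 with $d=\Delta/2$ gives $D^{\rm ord}=O(1/(\eta+\epsilon))$. Thus the phase transition described in [1] holds over all strategies, once $\eta$ is replaced by $\eta+\epsilon$.

### D. Numerical Evaluation

The six-state example of [1] has $\epsilon=0.01$, $\mu=4.17$ and $\sigma_H^2=1.5211$. Its remaining parameters are $V=0.4002$, $\kappa=5.14$, $\epsilon_0=0.5$ and $h_{\max}=6$. Theorem 2 with $d=0.042$ gives $D^{\rm ord}\le575$ blocks for every $\eta\in[0,1)$. In comparison, (1) is about $4\times10^5$ blocks at $\eta=10^{-3}$, and it diverges as $\eta\to0$.

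For a case where both constants are determined, let $X$ be a uniform bit. Let $Y$ be its output through one of two equally likely binary symmetric channels, with conditional entropies $0.2$ and $0.8$. Then $\mu=0.5$, $V=0.09$, $p=0.5$ and $\kappa=0.6$, so
$$D^{\rm ord}\sim\frac{0.045}{(0.5\eta+0.6\epsilon)^2},\qquad D\sim\frac12D^{\rm ord}.$$
Here thinning saves rate $0.6$ per outage, whereas discarding saves only $0.5$.

## VI. Conclusions

For long blocks and $V>0$, the delay problem of [1] has an optimum of order $(\eta+\epsilon)^{-2}$ over all causal strategies. For degraded sources, Wait-to-Clear attains the optimal in-order constant. Its eager version attains the unrestricted constant in the two-level case of Theorem 4(c).

We have not determined the constant for general non-degraded sources, or for unordered delivery with more general sets of levels. In those cases, Theorems 2 and 3 agree up to a factor that depends only on the source.

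## Appendix: Proof of Theorem 1

Fix a frame, and condition on its states and thinning indicators. The bodies are then independent memoryless strings with the corresponding laws. Below, "with high probability" refers to $n\to\infty$ with $N$ fixed, averaged over the source and the maps.

The decoder estimates $S_t$ as the state closest to the empirical joint distribution of the pilot and the matching symbols of $\mathbf Y_t$. Each thinning pattern that can occur has probability bounded away from zero. So, by the law of large numbers, all $N$ estimates are correct with high probability.

*Lists.* For block $t$, list the bodies whose conditional probability given the side information is at least $2^{-n(h(S_t)+\gamma)}$. This list has at most $2^{n(h(S_t)+\gamma)}$ members and contains the true body with high probability. Its members have at most $2^{n(\hat h_t+2\gamma)+1}$ distinct payloads.

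*Individual indices.* Keep the payloads that match the individual index. The expected number of wrong survivors is at most $2^{n(\hat h_t-b_t-\gamma)+1}$. By Markov's inequality, with high probability there are fewer than $2^{n(\hat h_t-b_t)}$ of them. In particular, there are none if $\hat h_t=b_t$, which justifies the eager release.

*Running indices.* If $Q_T=0$, the decoder seeks the sequence of surviving payloads that matches running indices $1,\dots,T$. The condition $Q_T=0$ implies
$$\sum_{k=i}^T(\hat h_k-m_k-d)\le0\qquad\text{for every }i\le T.$$
At most $2^{N+n\sum_{k=i}^T(\hat h_k-b_k)}$ candidate sequences first differ from the true one at position $i$. Each matches running indices $i,\dots,T$ with probability at most $2^{-n\sum_{k=i}^T(m_k-b_k+d+\gamma)}$. A union bound over $i$ and $T$ shows that a wrong match has probability at most $N^22^{N-n\gamma}$, which tends to zero.

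*From payloads to bodies.* For a block that is not thinned, the payload is the body. For a thinned block with $h(S_t)\le r^*$, another listed body has the same payload with probability at most $2^{-n\gamma}$.

The failures considered so far have total probability $o(1)$, also after averaging over states and thinning indicators. We can therefore fix maps for which their probability is $o(1)$. Frames are identically distributed, so the same maps serve every frame.

Two causes of outage remain for a given block.

- The block may be thinned while $h(S_t)>r^*$. This has probability $(1-\gamma)\epsilon+o(1)$.
- The block may have $\tau_t=N$ without being contained in the uncoded copy. This forces $\tau_{N-L}=N$, which by (3) and Markov's inequality has probability at most $K/L\le\gamma\epsilon/2$.

The total is at most $(1-\gamma/2)\epsilon+o(1)$, which is below $\epsilon$ for large $n$. ∎
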